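\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\DEL}{\text{DEL}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{On optimal allocation under anticipation in\\ stepped wedge cluster randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Clusters in a stepped wedge cluster randomized trial may react to the intervention before it arrives. Adjusting for such anticipation can increase the variance substantially, which raises the question of how the trial should be rolled out when the adjustment is planned. We derive the optimal allocation proportions in closed form for a linear mixed model with constant treatment and anticipation effects, a known exchangeable correlation, and equal cluster-period sizes. When all clusters must cross over and anticipation lasts one period, the optimum with an odd number of sequences omits the second and penultimate steps, and it omits every other step in the limit of high correlation. When always-treated and never-treated clusters are allowed, we solve the problem for all $J\geq3$ periods and every anticipation length $\ell\leq J/2$. Write $R$ for the cluster-mean correlation and $h=\ell/J$. Up to a parity correction, a parallel trial is optimal exactly when $R\leq h$. Otherwise the optimal share of clusters that cross over is $R-\sqrt{Rh}+O(h^{3/2})$. When $\ell=1$ and $J$ is odd, this optimal design loses no precision if the anticipation periods are discarded, so it is also optimal under anticipation effects of arbitrary, cluster-specific size. For other $J$ and $\ell\leq J/2$, the relative loss is $O(h^3)$ as $h\to0$.
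\end{abstract}

\section{Introduction}

A stepped wedge cluster randomized trial (SW-CRT) assigns each cluster at random to a time at which it moves from control to intervention \cite{Hussey2007}. The standard layout has one crossover step between each pair of consecutive periods and the same number of clusters at each step. Since clusters are usually scarce, and each step requires its own implementation effort, it matters which steps are used and how many clusters they receive.

For the model of Hussey and Hughes \cite{Hussey2007}, the best allocation is well understood. Lawrie et al.\ \cite{Lawrie2015} showed that the interior sequences should receive equal shares, with larger shares for the first and last. Li et al.\ \cite{Li2018} extended this result to cohort trials. Girling and Hemming \cite{Girling2016} allowed clusters to remain in one condition throughout. They found that the best large design is a hybrid of a parallel trial and an evenly paced wedge, in which the wedge receives a share equal to the cluster-mean correlation. Zhan et al.\ \cite{Zhan2018} gave the corresponding proportions for a finite number of periods. Beyond this model, Xiong et al.\ \cite{Xiong2024} derived rollouts for estimating immediate and lagged effects together, and Halkiewicz and Alexeev \cite{Halkiewicz2026} examined wait-listing when the effect varies with exposure time. Hooper and Girling \cite{Hooper2026} solved the two-period problem in which the investigator chooses, and pays for, the cluster-periods to be observed. Watson et al.\ \cite{Watson2023} reviewed the available formulas and the numerical methods used when there is no formula.

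These allocation formulas presume that a cluster is unaffected until it crosses over. Wang et al.\ \cite{Wang2026} recently studied what happens when it anticipates the intervention. They quantified the resulting bias, added an anticipation term to the model, and derived the variance of the adjusted estimator for a given allocation. In a nine-period trial, they found that the adjustment raises the variance by about 40\% to 50\% over a wide range of correlations. They also noted that one could instead discard the affected periods. To our knowledge, the optimal allocation has not been derived for either analysis. There is reason to expect it to change, because the cluster-periods next to the crossover are among the most informative in the trial \cite{Kasza2019}.

In this article, we determine the optimal allocation for their adjusted model, which has constant effects and an exchangeable correlation. Theorem \ref{thm:classical} treats their class of designs under first-order anticipation. Theorem \ref{thm:hybrid} treats all one-way rollouts and any anticipation window up to half the length of the trial. In both cases, the even pace of the known optimal designs is replaced by a blend of two explicit oscillating profiles. The second result gives an exact threshold below which no cluster should cross over during the trial, and a square-root law for the share that should do so above it. Theorem \ref{thm:delete} shows that the same design remains optimal when a one-period window is discarded and the number of periods is odd, and bounds its loss in the other cases.

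Section \ref{sec:setup} describes the model and the design criterion. Section \ref{sec:opt} gives the optimal allocations, and Section \ref{sec:delete} considers discarding the anticipation periods. Section \ref{sec:example} provides examples, and Section \ref{sec:conclusion} discusses limitations. All proofs are in Appendices A--C.

\section{Setting, model formulations, and design criterion}\label{sec:setup}

\subsection{Setting and notation}

We follow the notation of Wang et al.\ \cite{Wang2026}. There are $I$ clusters, $J$ periods, and $K$ individuals in each cluster-period. A cluster in sequence $q$ starts treatment in period $q+1$ and anticipates it during the preceding $\ell$ periods, which we call its \emph{window}. Its treatment and anticipation vectors $\bfZ_q$ and $\bfA_q$ have entries
\[
Z_{qj}=1(j>q),\qquad A_{qj}=1(q-\ell<j\leq q),\qquad j=1,\ldots,J.
\]
We consider two sets of sequences. The \emph{classical class} consists of $q=1,\ldots,Q$ with $Q=J-1$, so that every cluster crosses over during the trial. The \emph{hybrid class} consists of $q=0,\ldots,J+\ell$ and contains every possible one-way sequence. Sequence $0$ is treated throughout. Sequence $J+\ell$ is neither treated nor anticipating during the trial.

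An allocation $p=(p_q)$ lists the proportions of clusters assigned to the sequences. As in earlier work \cite{Lawrie2015,Zhan2018}, we let these be arbitrary nonnegative numbers summing to one.

\subsection{Model formulations}

For individual $k$ in period $j$ of a cluster $i$ assigned to sequence $q$, the Hussey and Hughes model with anticipation (HH-ANT) \cite{Wang2026} is
\begin{equation}\label{eq:model}
Y_{ijk}=\beta_j+\gamma A_{qj}+\delta Z_{qj}+\alpha_i+\epsilon_{ijk},
\end{equation}
where the $\beta_j$ are unrestricted, and $\alpha_i\sim\mathcal N(0,\tau^2)$ and $\epsilon_{ijk}\sim\mathcal N(0,\sigma^2)$ are independent. The estimand is $\delta$. The \emph{deletion analysis} (DEL) omits every cluster-period with $A_{qj}=1$. It remains valid when the anticipation effects vary freely across clusters and periods. It is also the analysis of a trial with $\ell$ unobserved transition periods \cite{Hemming2015}.

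We use generalized least squares with known variance components, and define
\[
\phi=\frac{\tau^2}{\tau^2+\sigma^2/K},\qquad
c=\frac{\phi}{1+(J-1)\phi},\qquad R=cJ,\qquad h=\frac{\ell}{J}.
\]
Here $\phi$ is the correlation between two cluster-period means, and $R$ is the cluster-mean correlation \cite{Girling2016}. We assume $0<\phi<1$ throughout, so that $0<R<1$.

\subsection{Design criterion}

For $\bfx\in\mathbb R^J$, write $|\bfx|^2=\bfx'\bfx$ and $\|\bfx\|^2=|\bfx|^2-c(\one'\bfx)^2$. The second expression is positive definite. Multiplied by $K/\sigma^2$, it is the quadratic form of the inverse covariance matrix of the cluster-period means. Projecting out the nuisance parameters in \eqref{eq:model} gives $\mathbb V(\widehat\delta)=\sigma^2/\{IK\,\calI(p)\}$, where
\begin{equation}\label{eq:info}
\calI(p)=\min_{\lambda\in\mathbb R,\ \mathbf v\in\mathbb R^J}\ \sum_q p_q\|\bfZ_q+\lambda\bfA_q-\mathbf v\|^2 .
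\end{equation}
An allocation is \emph{optimal} if it maximizes the information $\calI(p)$.

Omitting a cluster-period is equivalent to giving it a parameter of its own. The information $\calI^{\DEL}(p)$ of the deletion analysis is therefore obtained by replacing each $\lambda\bfA_q$ in \eqref{eq:info} with a free vector supported on the window of $q$. In particular, $\calI^{\DEL}(p)\leq\calI(p)$.

Without the anticipation term, the optimal allocation gives the share $c$ to every interior sequence and divides the remainder between the two extreme sequences \cite{Lawrie2015,Zhan2018}. This is the benchmark for the results below.

\section{Optimal allocations when the anticipation effect is modeled}\label{sec:opt}

\subsection{Pulse profiles}

Both solutions are built from the same vectors. For $n\geq1$, let $S_n=\{-(n-1)/2,\ldots,(n-1)/2\}$ be a centered set of $n$ points with unit spacing. Divide it into $\ell$ possibly empty \emph{chains}, where two points belong to the same chain if they differ by a multiple of $\ell$. The \emph{pulse profile} $w^{(n)}$ assigns to a chain of length $a$, from left to right, the weights
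\begin{equation}\label{eq:chain}
(2,0,2,0,\ldots,2)\quad\text{if $a$ is odd},\qquad
\frac{2}{a+1}\,(a,\,2,\,a-2,\,4,\,\ldots,\,2,\,a)\quad\text{if $a$ is even}.
\end{equation}
In the second case, the $i$th weight is $2(a+1-i)/(a+1)$ for odd $i$ and $2i/(a+1)$ for even $i$. We set $w^{(n)}_u=0$ outside $S_n$, and $w^{(-1)}=w^{(0)}=0$. When $n$ is an odd multiple of $\ell$, the profile alternates between $\ell$ twos and $\ell$ zeros. For $n\geq-1$, define
\begin{gather}
y_n=n+\ell,\qquad \nu_n=2\Big\lfloor\frac{y_n}{2\ell}\Big\rfloor+1,\qquad
\eta_n=\frac{\ell-|y_n-\nu_n\ell|}{\nu_n},\qquad N_n=y_n-\eta_n,\notag\\
\Lambda_n(L)=(L-y_n)^2+\ell^2-1+2\eta_n(L-\nu_n\ell).\label{eq:Lambda}
\end{gather}
We show in Appendix A that $N_n$ is the sum of the entries of $w^{(n)}$. Given $n\geq1$ and $\theta\in[0,1)$, we write
\[
\overline w=(1-\theta)w^{(n-2)}+\theta w^{(n)},
\]
and define $\overline N$, $\overline\eta$, and $\overline\Lambda(L)$ as the same weighted averages.

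\subsection{Design Class: Classical}

Theorem \ref{thm:classical} minimizes the HH-ANT variance derived by Wang et al.\ \cite{Wang2026} over all allocations.

\begin{theorem}\label{thm:classical}
Let $\ell=1$ and $Q\geq3$. For $g=0,\ldots,g^*$, where $g^*=\lfloor(Q-1)/2\rfloor$, define the increasing sequence
\[
\Theta(g)=4g^2-2g-1+\frac{4g-1}{Q-1-2g}\,1(Q\text{ is even}).
\]
Under model \eqref{eq:model}, the optimal allocation in the classical class is unique and is as follows.
\begin{enumerate}
\item[(a)] If $1/\phi\geq\Theta(g^*)$, then $p_1=p_Q=1/2$.
\item[(b)] Otherwise, choose $g$ such that $\Theta(g)<1/\phi\leq\Theta(g+1)$, and set
\[
n=Q-2-2g,\qquad \theta=\frac{\Theta(g+1)-1/\phi}{\Theta(g+1)-\Theta(g)}.
\]
Then $p_q=c\,\overline w_{q-(Q+1)/2}$ for $1<q<Q$, and $p_1=p_Q=(1-c\overline N)/2$.
\end{enumerate}
\end{theorem}

For odd $Q$, we have $\Theta(1)=1<1/\phi$, so the second and penultimate sequences are never used. In particular, a four-period trial should leave out its middle step at every correlation. For odd $Q\geq5$ and $\phi\geq1/11$, the remaining interior shares are
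\[
p_3=p_5=\cdots=p_{Q-2}=\frac c5\Big(11-\frac1\phi\Big),\qquad
p_4=p_6=\cdots=p_{Q-3}=\frac c5\Big(\frac1\phi-1\Big).
\]
As $\phi\to1$, which happens when $K$ grows, the optimum tends to equal allocation over the odd-numbered sequences alone.

The reason for this pattern can be seen from \eqref{eq:info}, where the minimizing $\lambda$ turns out to be $1/2$. For the purpose of precision, an anticipating cluster counts as half treated, and each crossover acts as two half steps that are $\ell$ periods apart. A rollout that runs at double speed for $\ell$ periods and then pauses for $\ell$ periods therefore still produces an even rise in average exposure.

\subsection{Design Class: Hybrid}

We next allow every one-way sequence and higher orders of anticipation.

\begin{theorem}\label{thm:hybrid}
Let $J\geq3$ and $1\leq\ell\leq J/2$. Let $\chi=0$ if $J+\ell$ is even and $\chi=1$ otherwise. Under model \eqref{eq:model}, the optimal allocation $p^*$ in the hybrid class is unique and is as follows.
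\begin{enumerate}
\item[(a)] If $c(J^2-\chi)\leq\ell$, then $p^*$ is the parallel design $p^*_0=p^*_{J+\ell}=1/2$.
\item[(b)] Otherwise, let $n$ be the smallest positive integer with the parity of $J-\ell-1$ such that $\Lambda_n(J)<\ell/c$. It exists and is at most $J-\ell-1$. Set
\[
\theta=\frac{\Lambda_{n-2}(J)-\ell/c}{\Lambda_{n-2}(J)-\Lambda_n(J)},\qquad m=c\overline N .
\]
Then $0<m<1$, and
\[
p^*_q=c\,\overline w_{q-(J+\ell)/2}\quad(0<q<J+\ell),\qquad p^*_0=p^*_{J+\ell}=\frac{1-m}{2}.
\]
\end{enumerate}
\end{theorem}

In case (a), we put $n=1+\chi$ and $\theta=m=0$, so that the last display covers both cases. Thus $m$ is always the share of clusters that cross over during the trial.

When $J+\ell$ is even, condition (a) reads $R\leq h$. A parallel trial is then optimal exactly when the cluster-mean correlation does not exceed the fraction of the trial taken up by one window. When $J+\ell$ is odd, the threshold is multiplied by $J^2/(J^2-1)$. The next result describes the design above the threshold.

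\begin{corollary}\label{cor:sqrt}
In case (b) of Theorem \ref{thm:hybrid},
\begin{equation}\label{eq:sqrt}
\big|m-(R-\sqrt{Rh})\big|\leq6(Rh)^{3/2}.
\end{equation}
No cluster is in its window during the first or last $(J-y_n+1)/2=(J/2)\sqrt{h/R}+O(\ell)$ periods. Furthermore,
\begin{equation}\label{eq:expansion}
\frac{\calI(p^*)}{J}=\frac{1-R}{4}+\frac{R^2}{12}-\frac{Rh}{4}+\frac{R^{1/2}h^{3/2}}{6}+O(h^2).
\end{equation}
The constants in the error terms are absolute.
\end{corollary}

Letting $h\to0$ recovers the share $R$ found by Girling and Hemming \cite{Girling2016}. The correction is of order $\sqrt h$, so even a short window changes the design appreciably. For $R$ close to one and a window covering one ninth of the trial, $R-\sqrt{Rh}$ is about two thirds.

\section{Optimal allocations when the anticipation periods are discarded}\label{sec:delete}

Model \eqref{eq:model} assumes that all clusters anticipate by the same amount. The deletion analysis avoids this assumption, but in general it loses precision. In the standard three-period design, for instance, $\delta$ is estimable under HH-ANT and is not estimable after deletion. At the optimal allocation, the loss can vanish.

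\begin{theorem}\label{thm:delete}
Under the assumptions of Theorem \ref{thm:hybrid}, let $C=\max\{1-3c\ell,\,(1-m)(1-c\ell)\}$. Then
\begin{equation}\label{eq:loss}
\calI(p^*)-\frac{mc^2\ell}{4C}\Big(\sqrt{\frac{\ell^2-1}{3}}+\overline\eta\Big)^2
\leq\calI^{\DEL}(p^*)\leq\max_p\calI^{\DEL}(p)\leq\calI(p^*),
\end{equation}
where the maximum is over the hybrid class. Moreover:
\begin{enumerate}
\item[(a)] If $\ell=1$ and $J$ is odd, the HH-ANT estimator under $p^*$ gives zero weight to every anticipating cluster-period. The two analyses then have the same variance, and $p^*$ is the unique optimal allocation for both.
\item[(b)] In general, $\calI^{\DEL}(p^*)/\calI(p^*)=1-O(h^3)$ as $h\to0$, uniformly in $\phi$.
\end{enumerate}
\end{theorem}

Any linear model for the anticipation effects that contains the constant model has information between $\calI^{\DEL}$ and $\calI$. Theorem \ref{thm:delete} therefore also covers anticipation that varies by calendar period, by cluster, or by the time remaining until crossover. In the setting of part (a), knowing that the anticipation effect is constant does not improve the best attainable precision, and the outcomes in the windows need not be collected to estimate $\delta$.

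\section{Illustrative examples}\label{sec:example}

All values in this section are calculated from the formulas above.

We first take $Q=7$, $\ell=1$, and $\phi=0.8$, as in the 28-cluster illustrations of Wang et al.\ \cite{Wang2026}. Theorem \ref{thm:classical} gives
\[
(p_1,\ldots,p_7)=(0.261,\ 0,\ 0.236,\ 0.006,\ 0.236,\ 0,\ 0.261),
\]
with information $0.4567$. Assigning seven clusters to each of sequences 1, 3, 5, and 7 gives $0.4564$. The standard design gives $0.4437$, and the allocation of Lawrie et al.\ \cite{Lawrie2015} gives $0.4540$. The gain in precision is small here. The practical benefit is that four steps do slightly better than either of these seven-step designs.

\begin{table}[t]
\centering
\caption{Information under HH-ANT for $J=9$, $\ell=1$, and $\phi=2/3$. Steps are distinct crossover times during the trial. Efficiency is relative to the hybrid optimum.}\label{tab:example}
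\begin{tabular}{lccc}
\toprule
Allocation & Steps & $\calI(p)$ & Efficiency (\%)\\
\midrule
Standard SW-CRT & 8 & 0.5411 & 87.3\\
Classical optimum (Theorem \ref{thm:classical}) & 8 & 0.5567 & 89.8\\
Hybrid optimum without anticipation \cite{Zhan2018} & 8 & 0.5913 & 95.4\\
Hybrid optimum (Theorem \ref{thm:hybrid}) & 5 & 0.6198 & 100.0\\
Equal shares on sequences $0,3,5,7,10$ & 3 & 0.6189 & 99.9\\
\bottomrule
\end{tabular}
\end{table}

Next, their simulation design has $J=9$, $K=100$, $\sigma^2=1$, and $\phi\approx2/3$. At $\phi=2/3$ and $\ell=1$, Theorem \ref{thm:hybrid} gives $n=5$, $\theta=31/32$, and
\[
p^*_0=p^*_{10}=\frac3{16},\qquad p^*_3=p^*_5=p^*_7=\frac{31}{152},\qquad p^*_4=p^*_6=\frac1{152}.
\]
The share that crosses over is $m=0.625$, close to $R-\sqrt{Rh}=0.623$ and well below $R=0.947$. Table \ref{tab:example} shows that five equal arms come very close to this optimum. With 30 clusters and three steps, they give a standard error of $0.0232$. The standard design with 32 clusters and eight steps gives $0.0240$.

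Finally, take $J=19$, $\ell=2$, and $\phi=1/8$. The optimum assigns $7/26$ of the clusters to each parallel arm and $1/13$ to each of sequences $6,7,10,11,14,15$. The rollout thus alternates between two consecutive steps and a pause of the same length.

\section{Concluding Remarks}\label{sec:conclusion}

We have two main findings. First, under the HH-ANT model, the evenly paced rollout is generally no longer optimal. With first-order anticipation, an odd number of sequences, and a high correlation between cluster-period means, about half of the steps can be dropped. When parallel arms are feasible, the wedge should be concentrated in the middle of the trial, or omitted if the cluster-mean correlation is below the threshold in Theorem \ref{thm:hybrid}. Second, at the hybrid optimum, protection against heterogeneous anticipation is free for a one-period window and odd $J$, and inexpensive for short windows in general.

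Several limitations remain. The proofs require an exchangeable covariance for the cluster-period means. This includes nested exchangeable and block exchangeable models after redefining $\phi$, but excludes decaying correlation. The treatment effect is assumed constant, and a design that is optimal for this estimand need not be suitable when the effect varies with exposure time. The proportions depend on $\phi$ and must be rounded in practice. Finally, we have not solved the classical class for $\ell>1$ or the hybrid class for $\ell>J/2$. For the deletion analysis with $\ell>1$ or even $J$, we have bounded the loss of $p^*$ without identifying the exact optimum in general.

\appendix

\section*{Appendix A: An optimality criterion and properties of the pulse profiles}

Let $\bfX_q=\bfZ_q+\bfA_q/2$ and $\bfX(p)=\sum_qp_q\bfX_q$. The first lemma adapts the standard equivalence argument of optimal design theory \cite{Kiefer1960}.

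\begin{lemma}\label{lem:criterion}
Suppose that the minimum in \eqref{eq:info} for an allocation $p^*$ is attained at $\lambda=1/2$. Let $M$ be the set of sequences in the class that maximize $\psi(q)=\|\bfX_q-\bfX(p^*)\|^2$. If $p^*$ is supported on $M$, then it is optimal and $\calI(p^*)=\max_q\psi(q)$. If the vectors $\bfX_q$, $q\in M$, are also affinely independent, it is the only optimal allocation.
\end{lemma}

\begin{proof}
For fixed $\lambda$, the best $\mathbf v$ in \eqref{eq:info} is the weighted mean. Hence $\calI(p^*)=\sum_qp^*_q\psi(q)=\max_q\psi(q)$. For any allocation $p$,
\[
\calI(p)\leq\sum_qp_q\|\bfX_q-\bfX(p)\|^2=\sum_qp_q\psi(q)-\|\bfX(p)-\bfX(p^*)\|^2\leq\calI(p^*).
\]
Equality forces $p$ to be supported on $M$ with $\bfX(p)=\bfX(p^*)$. Affine independence then gives $p=p^*$.
\end{proof}

For a profile $w$ on the lattice $\mathbb Z+(n-1)/2$ and a real number $L$, define
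\begin{gather*}
\kappa(d)=\tfrac14\big(|d-\ell|+2|d|+|d+\ell|\big)=|d|+\tfrac12(\ell-|d|)_+,\\
G_L(u;w)=\frac{L^2}4-u^2-\sum_vw_v\Big\{\frac L2-\kappa(u-v)\Big\},\\
x_u(t)=\tfrac14\{\sgn(t-u-\ell/2)+\sgn(t-u+\ell/2)\}.
\end{gather*}
Note that $\kappa\geq\ell/2$.

\begin{lemma}\label{lem:pulse}
For every $n\geq-1$:
\begin{enumerate}
\item[(i)] The profile $w^{(n)}$ is symmetric, takes values in $[0,2]$, and sums to $N_n$. Its value at either end of a nonempty chain is at least $4/3$.
\item[(ii)] The function $G_L(u;w^{(n)})$ equals $\Lambda_n(L)/4$ on $S_{n+2}$ and is strictly smaller at all other lattice points.
\item[(iii)] For $t=-y_n/2,\,-y_n/2+1,\ldots,y_n/2$, we have $\big|\sum_uw^{(n)}_ux_u(t)-t\big|\leq\eta_n/2$.
\end{enumerate}
Consequently, for $n\geq1$ and $0\leq\theta<1$,
\begin{equation}\label{eq:flat}
G_L(u;\overline w)\leq\overline\Lambda(L)/4,\quad\text{with equality exactly when }u\in S_n.
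\end{equation}
\end{lemma}

\begin{proof}
For $n=-1$ and $n=0$, we have $\nu_n=1$, $\eta_n=y_n$, and $N_n=0$. Also $\Lambda_{-1}(L)=L^2$ and $\Lambda_0(L)=L^2-1$, and all three claims are immediate. Let $n\geq1$, and omit the index $n$.

Write $n=a\ell+r$ with $0\leq r<\ell$, so that $r$ chains have length $a+1$ and the others have length $a$. Let $e$ be the number of chains of even length, including empty ones. If $a$ is even, then $\nu=a+1$ and $e=\ell-r$. If $a$ is odd, then $\nu=a+2$ and $e=r$. In both cases, the even chains have length $\nu-1$, and $\eta=e/\nu$.

(i) By \eqref{eq:chain}, an odd chain has end weights $2$, and its weights sum to its length plus $1$. An even chain has end weights $2-2/\nu$, and its weights sum to its length plus $1-1/\nu$. Both expressions are zero for an empty chain. Adding over chains gives $n+\ell-e/\nu=N$. The other assertions follow directly from \eqref{eq:chain}.

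(ii) Substitution in \eqref{eq:chain} shows that
\[
w_{u-\ell}+2w_u+w_{u+\ell}=4\qquad(u\in S_n).
\]
Outside $S_n$, the left side is at most $2$, since $w_u=0$ and at most one of $u\pm\ell$ lies in $S_n$. The second difference of $|d|$ on the integers is $2$ at zero and $0$ elsewhere. Therefore
\[
G_L(u+1;w)-2G_L(u;w)+G_L(u-1;w)=\tfrac12(w_{u-\ell}+2w_u+w_{u+\ell})-2,
\]
which is zero on $S_n$ and negative elsewhere. Since $G_L(\cdot\,;w)$ is even, it is constant on $S_{n+2}$ and strictly smaller outside it.

We evaluate the constant at $u_0=(n+1)/2$. For $i=1,\ldots,\ell$, the point $u_0-i$ is the right end of a chain, unless that chain is empty. The chain has length $a+1$ if $i\leq r$, and length $a$ otherwise. By symmetry and (i),
\[
\sum_vw_v\kappa(u_0-v)=Nu_0+\frac12\sum_{i=1}^{\ell}w_{u_0-i}(\ell-i)=Nu_0+\frac{\ell(\ell-1)}2-\eta\mu,
\]
where $\mu=(e-1)/2$ for even $a$, and $\mu=\ell-(e+1)/2$ for odd $a$. In either case, $u_0+\mu=\nu\ell/2$. Using $N=y-\eta$ and $u_0=(y-\ell+1)/2$, we obtain
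\[
G_L(u_0;w)=\frac{(L-y)^2}4-\frac{(\ell-1)^2}4+\frac{\ell(\ell-1)}2+\frac{\eta(L-\nu\ell)}2=\frac{\Lambda_n(L)}4 .
\]

(iii) Put $H(t)=\sum_uw_ux_u(t)-t$. Then $H(-y/2)=(y-N)/2=\eta/2$, and
\[
H(t+1)-H(t)=\tfrac12\big(w_{t+(1-\ell)/2}+w_{t+(1+\ell)/2}\big)-1 .
\]
Group the $y$ increments, from left to right, into blocks of $\ell$, the last of which may be incomplete. An increment in block $i$ involves entries $i-1$ and $i$ of one chain, with a zero appended at each end of the chain. An odd chain contributes zero. An even chain contributes $(-1)^i/\nu$ in each of the blocks $i=1,\ldots,\nu$. Thus $H$ moves monotonically from $\eta/2$ to $-\eta/2$ in the first block, returns in the second, and so on, and it is constant after block $\nu$.

Finally, \eqref{eq:flat} follows from (ii) for $n-2$ and $n$, because $G_L$ is affine in $w$ and $1-\theta>0$.
\end{proof}

Interlaced linear weights resembling the even case of \eqref{eq:chain} also occur in a different problem, that of estimating a mean under a triangular correlation function \cite{Zhigljavsky2010}.

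\section*{Appendix B: Optimal allocations under the HH-ANT model}

\subsection*{B.1 Design Class: Classical}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
For two sequences with $d=|q-q'|\geq1$,
\[
\|\bfZ_q+\lambda\bfA_q-\bfZ_{q'}-\lambda\bfA_{q'}\|^2=d-1+\lambda^2+(1-\lambda)^2-cd^2 .
\]
A variance is half the mean squared distance between two independent copies. Hence $\lambda=1/2$ attains the minimum in \eqref{eq:info} for every allocation. At this value, the squared distance is $\kappa(d)-1/2-cd^2$, a formula that also holds for $d=0$.

Put $u=q-(Q+1)/2$ and $L=Q-1$, and index allocations by $u$. For a symmetric allocation $p$, it follows that the function $\psi$ in Lemma \ref{lem:criterion} differs by a constant from
\[
\Psi(u)=\sum_vp_v\kappa(u-v)-cu^2 .
\]
Consider the allocation with interior shares $c\overline w$, where $n\leq Q-2$, and with share $(1-m)/2$ at each of $\pm L/2$, where $m=c\overline N$. It is feasible because $m\leq c(Q-1)<1$. Since $\kappa(0)=1/2$ and $\kappa(d)=|d|$ for nonzero integers $d$,
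\[
\Psi(u)-\frac L2+\frac{cL^2}4=
\begin{cases}
c\,G_L(u;\overline w), & |u|<L/2,\\
(1-m)/4, & |u|=L/2 .
\end{cases}
\]
By \eqref{eq:flat} and $1/c=Q+1/\phi$, the largest interior value is attained on $S_n$, and it exceeds the value at the endpoints by
\begin{equation}\label{eq:gap}
\frac c4\big\{\overline\Lambda(L)+\overline N-Q-1/\phi\big\}.
\end{equation}

For $n=Q-2-2g$, we have $L-y_n=2g$. If $Q$ is odd, then $\eta_n=0$. If $Q$ is even, then $\nu_n=y_n$ and $\eta_n=1/y_n$. In both cases, \eqref{eq:Lambda} gives $\Lambda_n(L)+N_n-Q=\Theta(g)$. Also $\Theta(0)<0$, so the integer $g$ in case (b) exists, and the stated $\theta$ makes \eqref{eq:gap} zero. In case (a), take $n=Q-2g^*$ and $\theta=0$. Then $\overline w=0$, and \eqref{eq:gap} equals $c\{\Theta(g^*)-1/\phi\}/4\leq0$.

In either case, the allocation is supported on maximizers of $\psi$. The first nonzero entry of $\bfX_q$ is in position $q$, so these vectors are linearly independent. Lemma \ref{lem:criterion} completes the proof.
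\end{proof}

\subsection*{B.2 Design Class: Hybrid}

\begin{proof}[Proof of Theorem \ref{thm:hybrid}]
\emph{Feasibility.} Let $n'=J-\ell-1\geq1$, so that $y_{n'}=J-1$ and $\Lambda_{n'}(J)=\ell^2+2\eta_{n'}(J-\nu_{n'}\ell)$. If $\nu_{n'}\geq3$, then $\eta_{n'}\leq\ell/3$, and hence $\Lambda_{n'}(J)\leq\ell J$. If $\nu_{n'}=1$, then $J=2\ell$, $\ell\geq2$, and $\eta_{n'}=1$, so that $\Lambda_{n'}(J)=\ell^2+2\ell\leq\ell J$ again. Since $\ell J<\ell/c$, the integer $n$ in case (b) exists and satisfies $n\leq n'$.

In case (b), we also have $\Lambda_{\chi-1}(J)=J^2-\chi>\ell/c$. Thus $0\leq\theta<1$, with $\theta>0$ if $n\leq2$, and so $m>0$. In case (a), $n=1+\chi\leq n'$ by parity. In both cases, $m\leq c(J-1)<1$.

\medskip\noindent
\emph{The minimizing $\lambda$.} We use the familiar centrosymmetry of stepped wedge designs \cite{Bowden2021}. Reversing time and subtracting from $\one$ preserves distances in $\|\cdot\|$. It maps $\bfZ_q+\lambda\bfA_q$ to $\bfZ_{q'}+(1-\lambda)\bfA_{q'}$, where $q'=J+\ell-q$. Since $p^*_q=p^*_{q'}$, the objective in \eqref{eq:info}, minimized over $\mathbf v$, is a convex function of $\lambda$ that is symmetric about $1/2$. It is therefore minimized there.

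\medskip\noindent
\emph{Windows contained in the trial.} Index periods by $t=j-(J+1)/2$ and sequences by $u=q-(J+\ell)/2$. For $\ell\leq q\leq J$, that is, for $|u|\leq(J-\ell)/2$, the vector $\bfx_u=\bfX_q-\one/2$ has entries $x_u(t)$. For boundaries $s,s'\in[-J/2,J/2]$ of periods, we have $\sum_t\sgn(t-s)=-2s$ and $\sum_t\sgn(t-s)\sgn(t-s')=J-2|s-s'|$. These identities give
\[
\one'\bfx_u=-u,\qquad 2\bfx_u'\bfx_v=J/2-\kappa(u-v).
\]
Let $\bfb=\bfX(p^*)-\one/2=c\sum_u\overline w_u\bfx_u$. By symmetry, $\one'\bfb=0$. The two parallel sequences therefore share the value
\begin{equation}\label{eq:psi0}
\psi_0=J(1-R)/4+|\bfb|^2
\end{equation}
of $\psi$. For $\ell\leq q\leq J$, expanding $\|\bfx_u-\bfb\|^2$ gives
\begin{equation}\label{eq:full}
\psi(q)-\psi_0=c\,G_J(u;\overline w)-\ell/4 .
\end{equation}
In case (b), $\overline\Lambda(J)=\ell/c$. By \eqref{eq:flat}, the difference \eqref{eq:full} is then zero on $S_n$ and negative elsewhere. In case (a), $\overline\Lambda(J)\leq\ell/c$, so it is nonpositive on $S_n$ and negative elsewhere. Taking $|u|\leq1/2$ and using $\kappa\geq\ell/2$, we obtain in both cases
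\begin{equation}\label{eq:mass}
2m(J-\ell)\geq cJ^2-\ell-c .
\end{equation}

\medskip\noindent
\emph{Windows that extend outside the trial.} By symmetry, it suffices to consider $q=J+\ell-d$, for which the last $d$ periods are in the window. Put $f(d)=\psi(J+\ell-d)-\psi_0$ for $0\leq d\leq\ell$. A sequence $u\in S_n$ ends with $(J-\ell)/2-u\geq1$ treated periods, which are preceded by its window. Hence
\begin{equation}\label{eq:f}
f(d)=\frac{d(2R-1-cd)}4-\frac c2\sum_u\overline w_u\min\Big\{d,\ \frac{J-\ell}2-u\Big\}.
\end{equation}
We know that $f(0)=0$ and $f(\ell)\leq0$, and we claim that $f(d)<0$ for $0<d<\ell$. First, $4f(1)=2R-1-c-2m$, so \eqref{eq:mass} yields
\[
-4(J-\ell)f(1)\geq(1-R)(J-2\ell)+c(J-\ell-1)>0 .
\]
If $m=0$, then $f$ is concave and the claim follows. Suppose that $m>0$, and set
\[
d_1=\min\{\ell,\ (J-\ell+n-1)/2\},\qquad d_0=\min\{d_1,\ (J-\ell-n+1)/2\}\geq1 .
\]

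For $d_1\leq d<\ell$, every minimum in \eqref{eq:f} with $u\in S_n$ equals its second argument. Writing $z=2R-1<cJ$, we get $4f(d)=d(z-cd)-m(J-\ell)$. This is negative if $z\leq cd$. If $cd<z<cJ$, then \eqref{eq:mass} and $\ell\leq J/2$ give
\[
4f(d)\leq d(z-cd)-Jz/4+c/2 .
\]
The right side is linear in $z$. It equals $c(1/2-Jd/4)<0$ at $z=cd$, and $c\{1/2-(J/2-d)^2\}<0$ at $z=cJ$. Thus $f(d)<0$ for $d_1\leq d<\ell$. In particular, $f(d_1)\leq0$, whether or not $d_1=\ell$.

For $0<d<d_1$, the second difference of $f$ at $d$ is $c(\overline w_u-1)/2$, where $u=(J-\ell)/2-d$. If $d<d_0$, then $u$ lies to the right of $S_n$ and $\overline w_u=0$. So $f$ is concave on $\{0,\ldots,d_0\}$, and hence negative on $\{1,\ldots,d_0\}$. If $d_0<d<d_1$, then $u\in S_{n-2}$ and $u+\ell\notin S_n$. The point $u$ is then the end of a chain in both $S_{n-2}$ and $S_n$, so $\overline w_u\geq4/3$ by Lemma \ref{lem:pulse}(i). Thus $f$ is convex on $\{d_0,\ldots,d_1\}$. Since $f(d_0)<0$ and $f(d_1)\leq0$, the claim follows.

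\medskip\noindent
\emph{Conclusion.} The allocation $p^*$ is supported on maximizers of $\psi$, and every maximizer is a parallel sequence or has $u\in S_n$. Among these sequences, $\bfX_{J+\ell}=\mathbf0$ and $\bfX_0=\one$. The others have their first nonzero entries in the distinct positions $q-\ell+1\geq2$. The vectors are therefore affinely independent, and Lemma \ref{lem:criterion} applies. It also gives $\calI(p^*)=\psi_0$.
\end{proof}

\subsection*{B.3 The square-root law}

The windows of the sequences in $S_n$ lie within $|t|\leq y_n/2-1$. Applying Lemma \ref{lem:pulse}(iii) to $n-2$ and $n$ gives
\begin{equation}\label{eq:b}
|b_t-ct|\leq c\overline\eta/2\quad(|t|\leq y_n/2-1),\qquad |b_t|=m/2\quad(|t|\geq y_n/2).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:sqrt}]
For any index $i\geq-1$, \eqref{eq:Lambda} gives
\[
\Lambda_i(J)-(J-N_i)^2=\ell^2-1+2\eta_i(y_i-\nu_i\ell)-\eta_i^2 .
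\]
Since $\eta_i\geq0$ and $\eta_i+|y_i-\nu_i\ell|\leq\ell$, the right side has absolute value at most $3\ell^2/2$. Also $|\eta_{i+1}-\eta_i|\leq1$, so $|N_n-N_{n-2}|\leq4$. Averaging over $i=n-2$ and $i=n$, and using $\overline\Lambda(J)=\ell/c$, we find
\[
\big|\ell/c-(J-\overline N)^2\big|\leq3\ell^2/2+16\theta(1-\theta)\leq6\ell^2 .
\]
With $s=R-m=c(J-\overline N)>0$ and $c\ell=Rh$, this reads $|s^2-Rh|\leq6(Rh)^2$. Dividing by $s+\sqrt{Rh}$ proves \eqref{eq:sqrt}.

Let $T=y_n-1$ be the number of periods with $|t|\leq y_n/2-1$. Then $|T-\overline N|\leq\ell+1$, which together with \eqref{eq:sqrt} proves the statement about the first and last periods. The bounds $\eta_i\leq\ell/\nu_i$ and $y_i\leq2\nu_i\ell$ give $\overline\eta\,y_n\leq4\ell^2$. It follows from \eqref{eq:b} that
\[
|\bfb|^2=\frac{c^2T^3}{12}+\frac{(J-T)m^2}4+O(c^2J\ell^2)=\frac{Jm^2}4-\frac{m^3}{6c}+O(c^2J\ell^2).
\]
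The second equality uses $T^3-3T\overline N^2+2\overline N^3=(T-\overline N)^2(T+2\overline N)$. Substituting $m=R-s$ in \eqref{eq:psi0}, we obtain
\[
\frac{\calI(p^*)}J=\frac{1-R}4+\frac{R^2}{12}-\frac{s^2}4+\frac{s^3}{6R}+O(h^2).
\]
The estimate $s^2=Rh\{1+O(Rh)\}$ now gives \eqref{eq:expansion}.
\end{proof}

\section*{Appendix C: Discarding the anticipation periods}

\begin{proof}[Proof of Theorem \ref{thm:delete}]
The last two inequalities in \eqref{eq:loss} follow from $\calI^{\DEL}\leq\calI$ and Theorem \ref{thm:hybrid}. For the first, let $\mathbb E$ denote the average over sequences under $p^*$, and put $\bfr_q=(\mathbf I_J-c\one\one')\{\bfX_q-\bfX(p^*)\}$, so that $\mathbb E\bfr=\mathbf0$. Then
\begin{equation}\label{eq:quadratic}
\calI^{\DEL}(p^*)=\calI(p^*)+\min_{\bfxi}\big\{2\,\mathbb E(\bfxi'\bfr)+\mathbb E\|\bfxi\|^2-\|\mathbb E\bfxi\|^2\big\},
\end{equation}
where each $\bfxi_q$ is supported on the window of $q$.

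We apply the Cauchy--Schwarz inequality three times. Each window has at most $\ell$ periods, so $\|\bfxi_q\|^2\geq(1-c\ell)|\bfxi_q|^2$. Only a share $m$ of the clusters have a window in the trial, so $\|\mathbb E\bfxi\|^2\leq m\,\mathbb E\|\bfxi\|^2$. In any one period, the share in a window is at most $2c\ell$, so $\|\mathbb E\bfxi\|^2\leq|\mathbb E\bfxi|^2\leq2c\ell\,\mathbb E|\bfxi|^2$. Together these give
\[
\mathbb E\|\bfxi\|^2-\|\mathbb E\bfxi\|^2\geq C\,\mathbb E|\bfxi|^2,\qquad C>0 .
\]
In a period $t$ of the window of $u\in S_n$, we have $x_u(t)=0$, so the corresponding entry of $\bfr$ is $cu-b_t$. By \eqref{eq:b} and the triangle inequality,
\[
\sum_{t:\,|t-u|<\ell/2}(cu-b_t)^2\leq c^2\ell\Big(\sqrt{\frac{\ell^2-1}{12}}+\frac{\overline\eta}2\Big)^2 .
\]
Completing the square in \eqref{eq:quadratic} proves \eqref{eq:loss}.

(a) If $\ell=1$ and $J$ is odd, then $y_{n-2}$ and $y_n$ are even, so $\overline\eta=0$. Hence $\bfr_q$ vanishes on the window of every sequence in use. The weights that the HH-ANT estimator gives to the cluster-period means of a cluster in sequence $q$ are proportional to $\bfr_q$, which proves the first assertion. All terms of \eqref{eq:loss} are now equal. Any maximizer $p$ of $\calI^{\DEL}$ satisfies $\calI(p)\geq\calI^{\DEL}(p)=\calI(p^*)$, so $p=p^*$ by Theorem \ref{thm:hybrid}.

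(b) Every $\bfX_q$ lies within distance $\calI(p^*)^{1/2}$ of $\bfX(p^*)$. Comparing a sequence with $|u|\leq1/2$ to the never-treated sequence, and using $c<1/J$, gives
\[
4\calI(p^*)\geq\|\bfx_u+\one/2\|^2\geq|\bfx_u|^2-\frac{(\one'\bfx_u)^2}J\geq\frac{J-\ell-1/J}4\geq\frac J{16}.
\]
Since $\overline\eta\leq\ell$ and $C\geq1-3h$, the loss in \eqref{eq:loss} is $O(\ell^3/J^2)=O(Jh^3)$ as $h\to0$. Dividing by $\calI(p^*)\geq J/64$ completes the proof.
\end{proof}

\end{document}
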